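\documentclass[11pt, a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=3cm,vmargin=3cm]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Fact}[Theorem]{Fact}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem*{OpenQ}{Open Question}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\epsilon}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{How Much Drift Can Von Neumann Normalisation Hide?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider independent bits, with probabilities bounded away from $0$ and $1$, whose bias drifts at speed $\delta_j$ within the $j$th pair. Here $\delta_j$ is an upper bound which is attained in mean square up to a constant factor, is non-increasing, and has $\inf_j\delta_{2j}/\delta_j>0$. Kakutani's condition $\sum\delta_j^2<\infty$ makes the von Neumann output absolutely continuous with respect to the uniform measure. We show that this condition is far from necessary, and find the exact limit: some source of speed $(\delta_j)$ has absolutely continuous output if and only if $\sum\delta_j^4j^{-1/4}<\infty$. Otherwise every such source has singular output. If the directions of the drift are independent and random, the criterion is $\sum\delta_j^2j^{-1/2}<\infty$. The critical exponents for the worst, typical and best drift are therefore $1/2$, $1/4$ and $3/16$. The same criteria govern the preservation of Martin-L\"of randomness relative to the biases.

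At constant speed $\delta$, the least possible distance between $m$ output bits and the uniform distribution has order $\min(1,m^{3/8}\delta^2)$, up to an additive $O(m^{-1/16})$.
\end{abstract}

\section{Introduction}

The bits of a physical random number generator, quantum or not, are biased, and their bias changes while the device runs. A common remedy is von Neumann normalisation~\cite{vN}: cut the sequence into pairs, drop $00$ and $11$, and keep the first bit of each remaining pair. For independent bits of constant bias the result is exactly uniform.

Abbott and Calude~\cite{AC} asked how slow the drift must be for the output to remain close to uniform, and whether normalisation preserves algorithmic randomness. For drift of speed at most $\delta$ they bounded the distance between $m$ output bits and the uniform distribution by $O(\delta\sqrt m)$, which is sharp for the worst drift. They proved that randomness is preserved when the bias is constant. For infinite drifting sequences, square-summable drift is enough, by Kakutani's theorem~\cite{Kak} (see~\cite{Vovk} for its effective form). Kosloff and Soo~\cite{KS} use this argument for a variant of the procedure.

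These bounds would remain true if we were told which pairs had been dropped. The user of a generator is not told. After $m$ output bits, the position of the current pair is known only to within about $\sqrt m$, and this uncertainty conceals part of the drift. We determine how much.

We work with independent bits whose probabilities stay away from $0$ and $1$, and with a regular speed $(\delta_j)$ which the drift attains in mean square (Definition~\ref{def:speed}). The table summarises Theorems~\ref{thm:finite} and~\ref{thm:infinite}. Its last column is the order of the number of output bits available at a fixed small error, as a constant speed $\delta$ tends to $0$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
 & randomness preserved iff & for $\delta_j\asymp j^{-\theta}$ & bits\\ \hline
every source & $\sum\delta_j^2<\infty$ & $\theta>1/2$ & $\delta^{-2}$\\
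random directions & $\sum\delta_j^2j^{-1/2}<\infty$ & $\theta>1/4$ & $\delta^{-4}$\\
some source & $\sum\delta_j^4j^{-1/4}<\infty$ & $\theta>3/16$ & $\delta^{-16/3}$
\end{tabular}
\end{center}

The first row is essentially classical. The third is the main result. It requires a test which works against every pattern of drift, and a pattern which defeats every test. For the second row we also find, for one basic source, the exact limit of the distance from uniformity at the critical length (Theorem~\ref{thm:polymer}).

Several ideas come from earlier work. Harris and Keane~\cite{HK}, and Levin, Pemantle and Peres~\cite{LPP}, studied a biased coin used at hidden renewal times. We use their method of computing a second moment from two copies of the hidden process. Testing a string against a known input after deletions is central to trace reconstruction~\cite{HPPZ}. Jeong and Pernice~\cite{JP} distinguish a noiseless subsequence of a random string from an independent string, and view the likelihood as a directed polymer with rank-one disorder. Kim and Lamacraft~\cite{KL} relate polymers to another tracking problem. The exponent $1/4$ is that of the intermediate disorder regime of Alberts, Khanin and Quastel~\cite{AKQ}, whose method we follow for Theorem~\ref{thm:polymer}. We know of no earlier version of the third row.

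\section{Notation}

Output bits $0,1$ are written as signs $+1,-1$. The uniform measures on $\{\pm1\}^m$ and $\{\pm1\}^\omega$ are $U_m$ and $U$. The distance between two probability measures is the total variation distance $\sup_A|P(A)-Q(A)|$. Intervals of indices consist of integers, and $z^-=\max(-z,0)$. By $\|\cdot\|$ we denote the $\ell^2$ or $L^2$ norm of a vector and the operator norm of a matrix; $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm. We put $(\nabla g)_j=g_{j+1}-g_j$.

The positive constants $c,C$ may change from line to line. They depend only on the parameters $\eta$, $\kappa$, $n_0$ and $\inf_j\delta_{2j}/\delta_j$ introduced below, and on any parameter shown as a subscript.

\section{The finite case}

\subsection{Source and target probability spaces}

\begin{Definition}
A \emph{source} is a sequence of independent bits, the $i$th being $1$ with probability $p_i\in[\eta,1-\eta]$, for some $\eta>0$. Its \emph{drift} is $\gamma_j=p_{2j}-p_{2j-1}$. Its \emph{random orientation} is the source obtained by exchanging $p_{2j-1}$ and $p_{2j}$ with probability $1/2$, independently for each $j$.
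\end{Definition}

The orientation is chosen once, and is then part of the description of the source. We measure drift within pairs because the output is exactly uniform when all $\gamma_j$ vanish, whatever happens between pairs.

\begin{Definition}\label{def:speed}
A \emph{speed} is a non-increasing sequence $(\delta_j)$ in $(0,1/4]$ with $\inf_j\delta_{2j}/\delta_j>0$. A source \emph{has speed} $(\delta_j)$ if $|\gamma_j|\le\delta_j$ for all $j$ and, for some $\kappa>0$ and $n_0$,
\[
\sum_{n<j\le 2n}\gamma_j^2\ge\kappa n\delta_n^2\qquad\text{for all powers of two } n\ge n_0 .
\]
\end{Definition}

Let $\xi_j$ indicate that the $j$th pair is \emph{accepted}, i.e.\ equals $01$ or $10$. Put
\[
r_j=\E\xi_j\in[\eta,1-\eta],\qquad a_j=\gamma_j/r_j,\qquad N_j=\sum_{i=1}^j\xi_i,\qquad t_j=\E N_j .
\]
Let $S_1<S_2<\cdots$ be the accepted indices, $Y_1,Y_2,\dots$ the output, and $x_k=a_{S_k}$. The law of the output is $\nu$. The law of $(Y_1,\dots,Y_m)$ has density $L_m$ with respect to $U_m$, and distance $\Delta_m$ from it. Thus the generator runs until it has produced $m$ bits. (In~\cite{AC} the input length is fixed as well, and the case worked out in detail is the one where no pair is dropped.)

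\begin{Fact}
Given $S$, the signs $Y_k$ are independent with means $x_k$. If $S'$ is an independent copy of $S$, then
\begin{equation}\label{eq:second}
L_m(y)=\E\prod_{k\le m}(1+y_ka_{S_k}),\qquad
1+4\Delta_m^2\le\|L_m\|^2=\E\prod_{k\le m}\bigl(1+a_{S_k}a_{S'_k}\bigr).
\end{equation}
\end{Fact}
\begin{proof}
The pairs are independent, and the probabilities of $01$ and $10$ in the $j$th pair differ by $\gamma_j$. This gives the first claim and the formula for $L_m$. Square it and average over $y$. Finally, $2\Delta_m\le\|L_m-1\|$.
\end{proof}

We use three standard properties of independent trials. A sum of $u$ of the $\xi_j$ has a unimodal law with atoms at most $Cu^{-1/2}$. Consequently, given $S_1,\dots,S_k$, the law of $S_{k+u}$ has atoms at most $Cu^{-1/2}$. The waiting time for $u$ acceptances, from any index, has fourth moment at most $Cu^4$.

\begin{Theorem}\label{thm:finite}
Let $0<\delta\le1/4$ and $m\ge1$, and consider a source of constant speed $\delta$.
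\begin{enumerate}
\item[(a)] We have $\Delta_m\le Cm^{1/2}\delta$. If all $\gamma_j\ge0$, then $\Delta_m\ge c\min(1,m^{1/2}\delta)-Cm^{-1/4}$.
\item[(b)] For the random orientation, $\E\Delta_m\le Cm^{1/4}\delta$. For every $\tau>0$, with probability at least $1-\tau$ we have $\Delta_m\ge c_\tau\min(1,m^{1/4}\delta)-C_\tau m^{-1/8}$.
\item[(c)] Whatever the pattern of the drift,
\[
\Delta_m\ge c\min(1,m^{3/8}\delta^2)-Cm^{-1/16}.
\]
\end{enumerate}
Conversely, for all $m$ and $\delta$ there is a source with $\eta=1/4$ and $\delta/4\le|\gamma_j|\le\delta$ for all $j$, such that $\Delta_m\le C(m^{3/8}\delta^2+m^{-1/8})$.
\end{Theorem}

The proof is completed in Section~\ref{sec:hide}.

\subsection{Linear and quadratic tests}

Our tests look at one window of the output. Take a source of speed $(\delta_j)$ and a power of two $n\ge n_0$. Put
\[
J=(n,2n],\qquad \cK=(t_n,t_{2n}],\qquad \alpha=\delta_{\lceil\eta n\rceil}/\eta .
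\]
Then $|\cK|\le n$ and $\delta_n\le\alpha\le C\delta_n$. Since $S_k\ge k$, we have
\begin{equation}\label{eq:window}
|x_k|\le\alpha\ \ (k\in\cK),\qquad |a_j|\le\alpha\ \ (j\in J),\qquad \sum_{j\in J}\gamma_j^2\ge cn\alpha^2 .
\end{equation}
The outputs which come from $J$ have indices in $(N_n,N_{2n}]$, and
\begin{equation}\label{eq:edge}
\E\,\bigl|\cK\,\triangle\,(N_n,N_{2n}]\bigr|\le C\sqrt n .
\end{equation}
Let $D(n)$ be the distance between the law of $(Y_k)_{k\in\cK}$ and the uniform law. Clearly $\Delta_m\ge D(n)$ if $m\ge2n$. Until the end of Section~\ref{sec:lower}, $x$ denotes $(x_k)_{k\in\cK}$, extended by zero.

\begin{Lemma}\label{lem:test}
Let $0<\theta\le1$.
\begin{enumerate}
\item[(a)] Let $\|f\|\le1$ and $u>0$. If $\Prob(\langle f,x\rangle\ge u\alpha)\ge\theta$ and $\E\langle f,x\rangle^-\le\theta u\alpha/4$, then
\[D(n)\ge c_\theta\min(1,u\alpha)-Cu^{-1/2}.\]
\item[(b)] Let $G$ be a positive semidefinite matrix on $\cK$ with $\|G\|\le1$ and $\tr G\le R$, where $R>0$. If
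\[
\Prob\bigl(x^TGx\ge5R\alpha^2/\theta\bigr)\ge\theta
\qquad\text{or}\qquad
\E\,x^TGx\le\E\sum_kG_{kk}x_k^2-\theta R\alpha^2,
\]
then $D(n)\ge c_\theta\min(1,\sqrt R\,\alpha^2)-C(R^{-1/8}+n^{1/2}R^{-3/4})$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Given $x$, couple $Y$ coordinatewise with a uniform vector $Y^0$ so that $Y_k\ne Y^0_k$ with probability $|x_k|/2$. Then $Y^0$ is independent of $x$. Put $Z=Y-x$ and $e=Z-Y^0$. Given $x$, the pairs $(Y_k^0,e_k)$ are independent and centred, and $\E e_k^2\le2\alpha$.

Suppose that a statistic $T$ and a function $Q=Q(x)$ satisfy $\E T(Y^0)^2\le2$ and $\E|T(Y)-T(Y^0)-Q|\le z$. Suppose also that, for some $0<b\le1$, either
\[
\text{(i) } \Prob(Q\ge b)\ge\theta \text{ and } \E Q^-\le\theta b/4,
\qquad\text{or}\qquad
\text{(ii) } Q\ge-b \text{ and } \E Q\le-\theta b .
\]
Let $\phi(v)$ be the mean of $T(Y^0)+v$ clipped to $[-H,H]$, where $H=1+2/\sqrt\theta$. Then $0\le\phi'\le1$, and $\phi'\ge1-\theta/2$ on $[-1,1]$ by Chebyshev's inequality. So $\E\phi(Q)-\phi(0)$ is at least $\theta b/4$ in case (i), and at most $-\theta b/2$ in case (ii). Clipping is $1$-Lipschitz, hence
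\begin{equation}\label{eq:clip}
2HD(n)\ge\theta b/4-z .
\end{equation}

For (a) take $T(y)=\langle f,y\rangle$, $Q=\langle f,x\rangle$, $b=u\alpha$ and $z=\sqrt{2\alpha}$.

For (b) let $F$ be the off-diagonal part of $G$, so that $\|F\|\le1$ and $\|F\|_{\HS}^2\le R$. Take $T(y)=y^TFy/\sqrt R$ and $Q=T(x)\ge-\sqrt R\,\alpha^2$. The two alternatives give (i) with $b=4\sqrt R\,\alpha^2/\theta$ and (ii) with $b=\sqrt R\,\alpha^2$, respectively. Moreover
\[
\sqrt R\,\bigl(T(Y)-T(Y^0)-Q\bigr)=2x^TFZ+e^TF(Z+Y^0).
\]
The first term has second moment at most $4n\alpha^2$. In the second, different unordered pairs of indices give orthogonal contributions, so its second moment is at most $C\alpha R$. We may take $z=C(\sqrt\alpha+\alpha\sqrt{n/R})$.

It remains to arrange $b\le1$. Multiplying the $Y_k$ by independent signs of mean $\rho\in(0,1)$ cannot increase their distance from uniformity. It replaces $(x,\alpha)$ by $(\rho x,\rho\alpha)$, which preserves the hypotheses. If $b>1$, use this to make $b=1$. Now $\alpha\le1/u$ in (a) and $\alpha\le R^{-1/4}$ in (b), and \eqref{eq:clip} gives both claims.
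\end{proof}

\subsection{One-sided and randomly oriented drift}

\begin{Proposition}\label{prop:linear}
If all $\gamma_j\ge0$, then $D(n)\ge c\min(1,n^{1/2}\delta_n)-Cn^{-1/4}$. For the random orientation and any $\tau>0$, with probability at least $1-\tau$ we have $D(n)\ge c_\tau\min(1,n^{1/4}\delta_n)-C_\tau n^{-1/8}$.
\end{Proposition}
\begin{proof}
We may assume that $n$ is large. By \eqref{eq:window}, the sum $\sum_{j\in J}\xi_j|a_j|$ has mean at least $cn\alpha$ and variance at most $n\alpha^2$. By Kolmogorov's inequality, $\max_{j\le2n}|N_j-t_j|\le2\sqrt n$ with probability at least $7/8$. With \eqref{eq:edge}, this shows that
\[
Q_1=\sum_{j\in J}\xi_j|a_j|\,\one\{N_j\in\cK,\ |N_j-t_j|\le2\sqrt n\}
\]
is at least $cn\alpha$ with probability at least $3/4$. If all $\gamma_j\ge0$ then $\sum_{k\in\cK}x_k\ge Q_1$, so Lemma~\ref{lem:test}(a) applies with $f=n^{-1/2}\one_{\cK}$ and $u=c\sqrt n$.

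Random orientation leaves the $r_j$ unchanged and gives $a_j=\eps_j|a_j|$, with independent uniform signs $\eps_j$. For $k\in\cK$ let $F_k=\sum_{j\in J}\eps_j\one\{|k-t_j|\le2\sqrt n\}$, a sum of $O(\sqrt n)$ signs. Then $\langle F,x\rangle=Q_1+Q_2$, where $Q_2$ collects the terms with $j\ne S_k$. Given $S$, there are $O(n^{3/2})$ such terms, and each product $\eps_i\eps_j$ occurs at most twice. Hence $\E Q_2^2\le Cn^{3/2}\alpha^2$. Also $\E\|F\|^2\le Cn^{3/2}$. With probability at least $1-\tau$, therefore, $\eps$ satisfies
\[
\|F\|\le C_\tau n^{3/4},\qquad \E[Q_2^2\mid\eps]\le C_\tau n^{3/2}\alpha^2 .
\]
For such $\eps$, apply Lemma~\ref{lem:test}(a) with $f=F/(C_\tau n^{3/4})$, $u=c_\tau n^{1/4}$ and $\theta=1/2$.
\end{proof}

\begin{Proposition}\label{prop:upper}
A source of speed $(\delta_j)$ has $\|L_m\|^2\le\exp(\eta^{-2}\sum_{k\le m}\delta_k^2)$. For its random orientation and any $k_0\ge0$,
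\[
\E\|L_m\|^2\le\frac{2^{k_0}}{1-\varrho}\qquad\text{provided that}\qquad \varrho:=C\sum_{u=1}^m\delta_{k_0+u}^2u^{-1/2}<1 .
\]
\end{Proposition}
\begin{proof}
The first bound follows from \eqref{eq:second} and $|a_{S_k}|\le\delta_k/\eta$. For the second, fix $S,S'$ and expand the product of the factors in \eqref{eq:second} with $S_k\ne S_k'$. Since $\min(S_k,S_k')$ is strictly increasing, the least index in a non-constant term occurs only once. That term has mean zero over the orientation. Thus
\[
\E\|L_m\|^2\le2^{k_0}\,\E\prod_{k_0<k\le m}\bigl(1+\eta^{-2}\delta_k^2\one\{S_k=S_k'\}\bigr).
\]
Given both sequences up to time $k$, the probability that $S_{k+u}=S'_{k+u}$ is at most $Cu^{-1/2}$. As $(\delta_j)$ is non-increasing, the terms of degree $d$ in the last product have total mean at most $\varrho^d$.
\end{proof}

\subsection{A lower bound for every source}\label{sec:lower}

The idea is a dichotomy at the scale $n^{1/4}$. If the drift cancels at this scale, then moving sums of the output have too small a variance. If it does not cancel, then $x$ has a large component in a fixed subspace of comparatively small dimension. Either way a quadratic test succeeds.

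\begin{Proposition}\label{prop:lower}
Every source of speed $(\delta_j)$ satisfies
\[D(n)\ge c\min(1,n^{3/8}\delta_n^2)-Cn^{-1/16}.\]
\end{Proposition}
\begin{proof}
It suffices to verify the hypothesis of Lemma~\ref{lem:test}(b), for large $n$, with $\theta\ge c$ and $R\ge cn^{3/4}$. We shall choose a large constant $K$, and then a large constant $L$. Within the proof, $c$ and $C$ do not depend on $K$ or $L$, and $n$ is large in terms of both. Put $\ell=\lceil Ln^{1/4}\rceil$.

Set $\xi_j=r_j=1$ and $N_j=t_j=S_j=j$ for $j\le0$, so that all sequences are indexed by $\Z$. Define
\[
a^\circ=a\one_J,\quad x_k^\circ=a^\circ_{S_k},\quad \Gamma_j=\sum_{i\le j}r_ia_i^\circ,\quad
\zeta_k=\sum_j\one\{N_{j-1}=k-1\}(\xi_j-r_j)a_j^\circ .
\]
Since $N_{j-1}=k-1$ means $S_{k-1}<j\le S_k$, we have $x_k^\circ=\Gamma_{S_k}-\Gamma_{S_{k-1}}+\zeta_k$. As $\xi_j$ is independent of the earlier indicators, the $\zeta_k$ are orthogonal, and
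\begin{equation}\label{eq:zeta}
\E\zeta_k^2=\sum_j\Prob(N_{j-1}=k-1)r_j(1-r_j)(a_j^\circ)^2\le(1-\eta)\E(x_k^\circ)^2\le\alpha^2 .
\end{equation}
By \eqref{eq:window} and \eqref{eq:edge},
\[
\mathcal E:=\E\|x^\circ\|^2\in[cn\alpha^2,n\alpha^2],\qquad \E\|x-x^\circ\|^2\le C\sqrt n\,\alpha^2 .
\]
Let $(A_sv)_k=v_{k+1}+\dots+v_{k+s}$, so that $\|A_s\|\le s$. Put
\[
d^s_k=\Gamma_{S_{k+s}}-\Gamma_{S_k},\qquad \Psi(s)=\E\|d^s\|^2 .
\]
Then
\begin{equation}\label{eq:split}
A_sx=d^s+A_s\zeta+A_s(x-x^\circ).
\end{equation}

\emph{Step 1: drift which cancels.}
Suppose that $\Psi(\ell)\le\eta^2\ell\mathcal E/16$. By \eqref{eq:zeta}, $\E\|A_\ell\zeta\|^2\le(1-\eta)\ell\mathcal E$. Also $\E\|A_\ell(x-x^\circ)\|^2=o(\ell\mathcal E)$. The triangle inequality in \eqref{eq:split} gives
\[
\E\|A_\ell x\|^2\le(1-\eta/4+o(1))^2\ell\mathcal E .
\]
Let $G$ be the restriction of $\ell^{-2}A_\ell^TA_\ell$ to $\cK$, and let $R=n/\ell$. The diagonal entries of $G$ are $1/\ell$, so $\E\sum_kG_{kk}x_k^2=(1+o(1))\mathcal E/\ell$. The second alternative of Lemma~\ref{lem:test}(b) holds, and we are done. From now on we assume $\Psi(\ell)\ge c\ell n\alpha^2$.

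\emph{Step 2: choice of scale.}
Choose $s\in[1,\ell]$ to maximise $\Psi(s)/\sqrt s$, and write $d=d^s$, $\Psi=\Psi(s)$. Then
\begin{equation}\label{eq:scale}
\Psi\ge c\sqrt{s\ell}\,n\alpha^2,\qquad \Psi(u)\le\sqrt{u/s}\,\Psi\quad(1\le u\le s).
\end{equation}
Since $\Psi\le s^2\Psi(1)\le4s^2n\alpha^2$, we have $s\ge c\ell^{1/3}$. In particular $s$ is large.

Let $\omega(u)=\sum_j(\Gamma_{j+u}-\Gamma_j)^2$, and let $1\le\sigma\le s$. Two indices $i<j\le i+\sigma$ are both accepted with probability at least $\eta^2$. They are then $S_k$ and $S_{k+u}$ for some $k$ and some $u\le\sigma$. Hence
\[
\eta^2\sum_{u=1}^\sigma\omega(u)\le\sum_{u=1}^\sigma\Psi(u)\le\sigma\sqrt{\sigma/s}\,\Psi .
\]
Define the deterministic sequences
\[
g_j=\frac1\sigma\sum_{u=1}^\sigma\Gamma_{j+u},\qquad h=\Gamma-g,\qquad g_j^*=\sup_{i\ne j}\frac{|g_i-g_j|}{|i-j|}.
\]
Convexity gives $\|h\|^2\le\sigma^{-1}\sum_{u=1}^\sigma\omega(u)$. Averaging $\omega(\sigma)\le2\omega(u)+2\omega(\sigma-u)$ gives $\sigma^2\|\nabla g\|^2=\omega(\sigma)\le4\sigma^{-1}\sum_{u=1}^\sigma\omega(u)$. The Hardy--Littlewood maximal inequality gives $\|g^*\|\le C\|\nabla g\|$. Therefore
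\begin{equation}\label{eq:smooth}
\|h\|^2+\sigma^2\|g^*\|^2\le C\sqrt{\sigma/s}\,\Psi .
\end{equation}

First take $\sigma=s$. Let $w_j$ be the waiting time for $s$ acceptances after $j$. As $k\mapsto S_k$ is injective,
\[
\|d\|^2\le8\|h\|^2+2\sum_j(g_j^*)^2w_j^2 .
\]
Since $\E w_j^4\le Cs^4$, we get $\E\|d\|^4\le C\Psi^2$. By the Paley--Zygmund inequality there is a $\theta>0$, depending only on $\eta$, with
\begin{equation}\label{eq:PZ}
\Prob\bigl(\|d\|\ge\tfrac12\sqrt\Psi\bigr)\ge4\theta .
\end{equation}

\emph{Step 3: an approximating subspace.}
Now take $\sigma=\lfloor s/K\rfloor$, with the corresponding $g$ and $h$. We construct a deterministic subspace $\mathcal V\subset\ell^2(\Z)$ of dimension at most some $R\ge c_Ln^{3/4}$, an event $\mathcal G$ of probability at least $1-\theta$, and a random vector $\tilde d$ which lies in $\mathcal V$ on $\mathcal G$, such that
\begin{equation}\label{eq:approx}
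\E\,\one_{\mathcal G}\|d-\tilde d\|^2\le CK^{-1/2}\Psi,
\qquad
\frac{\Psi}{s^2R\alpha^2}\ge\frac{cL^{1/4}}{K^3}.
\end{equation}
The vector $d$ vanishes outside $[-n,2n]$. We shall define approximations $\tilde S_k$ to $S_k$ for $k\in I=[-n,3n]$, and set $\tilde d_k=g_{\tilde S_{k+s}}-g_{\tilde S_k}$ on $[-n,2n]$ and $\tilde d_k=0$ elsewhere. Then
\[
\|d-\tilde d\|\le2\|h\|+2\sqrt\Sigma,\qquad \Sigma=\sum_{k\in I}(g_{S_k}-g_{\tilde S_k})^2 .
\]
By \eqref{eq:smooth}, the first part of \eqref{eq:approx} will follow from
\begin{equation}\label{eq:Sigma}
\E\,\one_{\mathcal G}\Sigma\le C\sigma^2\|g^*\|^2 .
\end{equation}
As $\tilde d$ is a fixed linear function of $(g_{\tilde S_k})_{k\in I}$, it suffices to confine the latter vector to a space of dimension at most $R$.

\emph{Case A: $s\le\sqrt L\,n^{1/4}$.}
Let $\mathcal G$ be the sure event and $\tilde S_k=S_{\sigma\lceil k/\sigma\rceil}$. Then $(g_{\tilde S_k})$ is constant on fixed blocks of length $\sigma$, so we may take $R=6n/\sigma$. Conditioning on $S_k$ gives
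\[
\E\Sigma\le C\sigma^2\,\E\sum_k(g^*_{S_k})^2\le C\sigma^2\|g^*\|^2 .
\]
By \eqref{eq:scale}, $\Psi/(s^2R\alpha^2)\ge c(\sigma/s)\sqrt{\ell/s}\ge cL^{1/4}/K$.

\emph{Case B: $s>\sqrt L\,n^{1/4}$.}
The lag $\Theta_k=t_{S_k}-k$ vanishes for $k\le0$ and has increments $\sum_j\one\{N_{j-1}=k-1\}(r_j-\xi_j)$. It is a martingale whose increments have conditional variance at most $1$. Put $W=\sqrt{3n/\theta}$. By Doob's inequality the event $\mathcal G=\{\max_{k\le3n}|\Theta_k|\le W\}$ has probability at least $1-\theta$. If $L$ is large in terms of $K$, then $W\le\sigma^2$.

Cut $\Z$ into blocks of length $\sigma^2$, and let $k'$ be the first index in the block of $k$. Let $\tilde\Theta_k$ be $\Theta_{k'}$ rounded towards zero to a multiple of $\sigma$. With $\iota(u)=\min\{j:t_j\ge u\}$ we have $S_k=\iota(k+\Theta_k)$. Define
\[
\tilde S_k=\iota(k+\tilde\Theta_k).
\]
At most $6n/\sigma^2$ blocks meet $I$. On $\mathcal G$, the restriction of $(g_{\tilde S_k})$ to a block is one of at most $3W/\sigma$ deterministic vectors. So we may take $R=18nW/\sigma^3$. By \eqref{eq:scale}, $\Psi/(s^2R\alpha^2)\ge c\sigma^3/(sW)\ge cL/K^3$.

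The index $\tilde S_k$ is determined by $S_{k'}$. Since $|\iota(u)-\iota(v)|\le1+|u-v|/\eta$, we have $\E[(S_k-\tilde S_k)^2\mid S_{k'}]\le C\sigma^2$. Hence
\[
\E\,\one_{\mathcal G}\Sigma\le C\sigma^2\,\E\sum_{k\in I}\one\{|\tilde\Theta_k|\le W\}\,(g^*_{\tilde S_k})^2 .
\]
The map $\iota$ is injective on $\Z$, because $r_j\le1$. So in the last sum a given value of $\tilde S_k$ occurs at most once in each block. As $W\le\sigma^2$, it occurs in at most three blocks. This proves \eqref{eq:Sigma}.

In both cases $R\ge c_Ln^{3/4}$, since $\sigma\le\ell$.

\emph{Step 4: the test.}
Let $P$ be the orthogonal projection onto $\mathcal V$. The matrix $s^{-2}A_s^TPA_s$ is positive semidefinite, with norm at most $1$ and trace at most $R$. Let $G$ be its restriction to $\cK$, and put $e=PA_s(\zeta+x-x^\circ)$. By \eqref{eq:split}, on $\mathcal G$ we have
\[
s\sqrt{x^TGx}=\|PA_sx\|\ge\|d\|-\|d-\tilde d\|-\|e\| .
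\]
By \eqref{eq:zeta} and orthogonality, $\E\|e\|^2\le2s^2\alpha^2(R+C\sqrt n)\le3s^2R\alpha^2$.

Using \eqref{eq:approx}, choose $K$ so that $\Prob(\mathcal G,\ \|d-\tilde d\|>\sqrt\Psi/8)\le\theta$. Then choose $L$, as large as Case B requires, so that $\Psi\ge200s^2R\alpha^2/\theta$. This gives $\Prob(\|e\|>\sqrt\Psi/8)\le\theta$. By \eqref{eq:PZ}, with probability at least $\theta$,
\[
x^TGx\ge\Psi/(16s^2)\ge5R\alpha^2/\theta .
\]
This is the first alternative of Lemma~\ref{lem:test}(b).
\end{proof}

\subsection{Sources which hide their drift}\label{sec:hide}

In this section $p_{2j-1}=1/2$ and $p_{2j}=1/2+\gamma_j$. Then $r_j=1/2$ and $a_j=2\gamma_j$, and $S$ is a random walk with geometric steps whose law does not depend on the drift. Every difference $p_{i+1}-p_i$ is $\pm\gamma_{\lceil i/2\rceil}$, so these sources also drift slowly between pairs, as in~\cite{AC}.

Take consecutive finite intervals $J_1,J_2,\dots$ of positive integers, finitely or infinitely many, of lengths $n_q$. Divide $J_q$ into \emph{cells}, which are intervals of a common length $\ell_q$, and give it an amplitude $\alpha_q>0$. We assume that $\ell_q$ is non-decreasing and $\alpha_q$ is non-increasing. Let $\eps_j$ be independent uniform signs, and let $\bar\eps_j$ be their average over the cell of $j$. Define
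\begin{equation}\label{eq:balanced}
a_j=\alpha_q(\eps_j-\bar\eps_j)\quad(j\in J_q),\qquad a_j=0\quad\text{outside }\textstyle\bigcup_qJ_q .
\end{equation}

\begin{Proposition}\label{prop:hide}
There are absolute constants $B_0,C>0$ such that, if
\[
B:=\sum_q\Bigl(\alpha_q^2\ell_q+\frac{n_q\alpha_q^4}{\ell_q}\Bigr)+\sum_{q\le q'}\alpha_q^2\sqrt{n_q}\;\alpha_{q'}^2\ell_{q'}\le B_0,
\]
then $\E_\eps\sup_m\|L_m\|^2\le1+CB$.
\end{Proposition}

\noindent{\bf Comment.} For one interval the main terms are $n\alpha^4/\ell$ and $\sqrt n\,\ell\alpha^4$. They correspond to the two tests of Section~\ref{sec:lower}. They balance at $\ell=n^{1/4}$, where both equal $n^{3/4}\alpha^4$. This is the origin of the exponent $3/16$.

\begin{proof}
The norms $\|L_m\|$ increase with $m$. For fixed $m$, $L_m$ is the limit of the densities obtained by keeping finitely many $J_q$. So we may assume that there are finitely many, and bound the mean of the full product
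\[
\Xi=\prod_{k\ge1}(1+a_{S_k}a_{S_k'}).
\]
We average first over $\eps$ and then over $S,S'$.

\emph{Step 1: averaging the signs.}
Fix $S,S'$, and consider only those $k$ for which $S_k$ and $S'_k$ both lie in $\bigcup J_q$. For $j\in J_q$ write $\alpha(j)=\alpha_q$ and $\ell(j)=\ell_q$. Put $w_k=\alpha(S_k)\alpha(S_k')$. The index $j_k=\min(S_k,S_k')$ is strictly increasing, and $w_k\le\alpha(j_k)^2$. As $\alpha_q^2\ell_q\le1$,
\begin{equation}\label{eq:six}
\sum_kw_k^3\le\sum_j\alpha(j)^6\le\sum_j\alpha(j)^4/\ell(j)\le B .
\end{equation}

Let $\Pi$ be the orthogonal projection which averages over cells. Let $A$ be the symmetric matrix with $v^TAv=\sum_kw_kv_{S_k}v_{S_k'}$, and put $M_1=(I-\Pi)A(I-\Pi)$. Then $\sum_ka_{S_k}a_{S'_k}=\eps^TM_1\eps$. The unordered pairs $\{S_k,S_k'\}$ are distinct, so
\begin{equation}\label{eq:HS}
\|M_1\|_{\HS}^2\le\|A\|_{\HS}^2=\frac12\sum_kw_k^2+\frac12\sum_kw_k^2\one\{S_k=S_k'\}.
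\end{equation}

Write $(\eps_j-\bar\eps_j)^2=1+v_j$, where $v_j=-2\eps_j\bar\eps_j+\bar\eps_j^2$ and $|v_j|\le3|\bar\eps_j|$. From $v_iv_j\ge-(v_i^2+v_j^2)/2$ we get
\[
(1+v_i)(1+v_j)\ge1-\pi_i-\pi_j,\qquad \pi_j:=2\eps_j\bar\eps_j+4\bar\eps_j^2 .
\]
The symmetric matrix $P_j$ of the quadratic form $\pi_j$ is supported on the cell of $j$. Its entries are non-negative and sum to $6$, its trace is $6/\ell(j)$, and $\sum_jP_j=6\Pi$. Put
\[
M_2=\frac12\sum_kw_k^2(P_{S_k}+P_{S_k'}),\qquad M=M_1+M_2 .
\]
The inequality $\log(1+z)\le z-z^2/2+z^3/3$, valid for $z>-1$, and \eqref{eq:six} give
\begin{equation}\label{eq:logXi}
\log\Xi\le\eps^TM\eps-\frac12\sum_kw_k^2+CB .
\end{equation}

We next use the high-temperature expansion of the Ising model. Write
\[e^{2M_{ij}\eps_i\eps_j}=\cosh(2M_{ij})\bigl(1+\eps_i\eps_j\tanh(2M_{ij})\bigr)\]
and multiply over $i<j$. Only graphs with all degrees even survive averaging, and each is an edge-disjoint union of cycles of length at least $3$. With $|M|$ denoting the entrywise absolute value, it follows that
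\begin{equation}\label{eq:ising}
\log\E_\eps e^{\eps^TM\eps}\le\tr M+\|M\|_{\HS}^2+\sum_{d\ge3}\tr\bigl((2|M|)^d\bigr).
\end{equation}

Each index occurs at most once in $S$ and at most once in $S'$, and $\alpha(\cdot)$ is constant on cells. Hence
\[|(M_1)_{ij}|+|(M_2)_{ij}|\le\alpha(i)\alpha(j)H_{ij}\]
for a symmetric non-negative matrix $H$ with row sums at most $4+6=10$. The arithmetic--geometric mean inequality along each closed walk gives $\tr((2|M|)^d)\le20^d\sum_j\alpha(j)^{2d}$. For small $B_0$, the last sum in \eqref{eq:ising} is therefore at most $CB$. The properties of $P_j$ and \eqref{eq:six} also give
\begin{gather*}
\tr M_2\le6\sum_k\alpha(j_k)^4/\ell(j_k)\le6B,\\
\|M\|_{\HS}^2-\|M_1\|_{\HS}^2=\tr\bigl((M+M_1)M_2\bigr)\le C\sum_k\alpha(j_k)^6\le CB .
\end{gather*}
Combine these bounds with \eqref{eq:HS}--\eqref{eq:ising}. The terms $\frac12\sum w_k^2$, which may be large, cancel. We obtain
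\begin{equation}\label{eq:potential}
\E_\eps\Xi\le e^{\Lambda+CB},\qquad \Lambda=\sum_{k\ge1}V(S_k,S_k').
\end{equation}
Here $V=\sum_qV_q$, the function $V_q$ vanishes outside $J_q\times J_q$, and on that set
\[
V_q(i,j)=\alpha_q^2(I-\Pi)_{ij}+\tfrac12\alpha_q^4\one\{i=j\}.
\]

\emph{Step 2: averaging the walks.}
Let the walk $X_k=(S_k,S_k')$ start from an arbitrary $z\in\Z^2$. The rows of $|V_q|$ sum to at most $3\alpha_q^2$, the atoms of $S'_k$ are at most $Ck^{-1/2}$, and $S$ visits $J_q$ at most $n_q$ times. Conditioning on $S$ gives
\begin{equation}\label{eq:abs}
\E_z\sum_{k\ge1}|V_q(X_k)|\le C\alpha_q^2\sqrt{n_q}.
\end{equation}
Without absolute values there is cancellation. We claim that
\begin{equation}\label{eq:green}
|\phi_q(z)|\le C\alpha_q^2\ell_q,\qquad\text{where }\phi_q(z)=\E_z\sum_{k\ge1}V_q(X_k).
\end{equation}
As in \eqref{eq:abs}, the second term of $V_q$ contributes at most $C\alpha_q^4\sqrt{n_q}$. This is at most $C\alpha_q^2\sqrt{\ell_q}$, since $n_q\alpha_q^4\le\ell_q$.

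For the first term let $f_k,f_k'$ be the mass functions of $S_k,S'_k$. The characteristic function of one step has squared modulus $1/(5-4\cos\vartheta)\le e^{-c\vartheta^2}$ on $[-\pi,\pi]$. By Plancherel's identity, $\|f_k\|^2\le Ck^{-1/2}$ and $\|\nabla f_k\|^2\le Ck^{-3/2}$. The Poincar\'e inequality on each cell gives
\[
\|(I-\Pi)\one_{J_q}f_k\|^2\le C\min(k^{-1/2},\ell_q^2k^{-3/2}),
\]
and likewise for $f_k'$. By the Cauchy--Schwarz inequality, $\sum_k|\langle f_k',(I-\Pi)\one_{J_q}f_k\rangle|\le C\ell_q$. This proves \eqref{eq:green}.

Put $\phi=\sum_q\phi_q$. The walks increase, so $\phi_{q'}$ vanishes on $J_q\times J_q$ when $q'<q$. The Markov property, \eqref{eq:abs} and \eqref{eq:green} now give, for every $z$,
\[
\E_z\Lambda^2=\E_z\sum_{k\ge1}V(X_k)\bigl(V(X_k)+2\phi(X_k)\bigr)
\le C\sum_{q\le q'}\alpha_q^2\sqrt{n_q}\,\alpha_{q'}^2\ell_{q'}\le CB .
\]
Consider the martingale $\E[\Lambda\mid X_0,\dots,X_k]=\sum_{l=1}^kV(X_l)+\phi(X_k)$. Its initial value and its increments are bounded by $CB$. By the last display, the conditional variance of $\Lambda$ at any time is at most $CB$. So its BMO norm is at most $C\sqrt B$. The John--Nirenberg inequality for martingales~\cite{Garsia} gives
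\[\E\exp\bigl(c|\Lambda-\E\Lambda|/\sqrt B\bigr)\le C.\]
For small $B_0$, the bound $e^v\le1+v+v^2e^{|v|}$ then yields $\E e^\Lambda\le1+CB$. Together with \eqref{eq:potential}, this completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
The lower bounds follow from Propositions~\ref{prop:linear} and~\ref{prop:lower}, with $m/4<n\le m/2$; for bounded $m$ they are trivial. The upper bounds in (a) and (b) follow from \eqref{eq:second}, Proposition~\ref{prop:upper} with $k_0=0$, and $\Delta_m\le1$.

For the converse use \eqref{eq:balanced} with one interval $[1,n]$, amplitude $\delta$ and cell length $\ell=\lceil m^{1/4}\rceil$, where $n$ is the least multiple of $\ell$ with $n\ge4m$. With $b=m^{3/8}\delta^2$ we have $B\le C(b^2+bm^{-1/8})$. We may assume that $m$ is large and $B\le B_0$, since otherwise the claim is trivial.

By Proposition~\ref{prop:hide}, $\Delta_m\le C\sqrt B$ with probability at least $1/2$. By Hoeffding's inequality, with probability greater than $1/2$ all $|\bar\eps_j|\le1/2$, and then $\delta/4\le|\gamma_j|\le\delta$ for $j\le n$. Fix $\eps$ with both properties and reset $\gamma_j=\delta$ for $j>n$. This changes $\Delta_m$ by at most $\Prob(N_n<m)\le e^{-m/2}$.
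\end{proof}

\subsection{The critical length for randomly oriented drift}

Let $\varrho_d$ be the joint density of a standard Brownian motion at times $0<u_1<\dots<u_d\le1$, regarded as a function of the $d$ times and $d$ positions. Let $I_d$ be the $d$-fold iterated integral, over ordered times, against white noise on $[0,1]\times\mathbb R$. The partition function of the continuum directed polymer with free endpoint~\cite{AKQ} is
\[
\mathcal Z_\beta=1+\sum_{d\ge1}\beta^dI_d(\varrho_d).
\]

\begin{Theorem}\label{thm:polymer}
Take the random orientation of the source $p_{2j-1}=1/2$, $p_{2j}=1/2+\delta$. If $m\to\infty$ and $(8m)^{1/4}\delta\to\beta<\infty$, then $\Delta_m\to\frac12\E|\mathcal Z_\beta-1|$ in probability.
\end{Theorem}
\begin{proof}
Here $r_j=1/2$ and $a_j=2\delta\eps_j$, and the steps of $S$ have mean $2$ and variance $2$. Associate with $(k,j)$ the rectangle
\[
\Bigl(\frac{k-1}m,\frac km\Bigr]\times\Bigl(\frac{j-2k-1}{\sqrt{2m}},\frac{j-2k}{\sqrt{2m}}\Bigr]\subset\mathbb R^2,
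\]
of area $v=1/(m\sqrt{2m})$. For $f$ square-integrable on the domain of $\varrho_d$, let $\bar f$ denote its averages over products of these rectangles, and put
\[
I_d^m(f)=v^{d/2}\sum_{\substack{1\le k_1<\dots<k_d\le m\\ 1\le j_1<\dots<j_d}}\bar f(k_1,j_1,\dots,k_d,j_d)\prod_{i=1}^dy_{k_i}\eps_{j_i}.
\]
The monomials are distinct. So $\|I_d^m(f)\|\le\|f\|$ when $y$ and $\eps$ are independent and uniform. Expanding \eqref{eq:second} gives
\[
L_m=1+\sum_{d\ge1}\bigl((8m)^{1/4}\delta\bigr)^dI_d^m(\varrho_d^m),
\]
where $\varrho_d^m$ is the step function with values $(2m)^{d/2}\Prob(S_{k_1}=j_1,\dots,S_{k_d}=j_d)$ for $k_1<\dots<k_d$, and zero elsewhere.

By the local limit theorem, $\varrho_d^m\to\varrho_d$ almost everywhere and $\Prob(S_k=S_k')\sim(8\pi k)^{-1/2}$. Hence
\[
\|\varrho_d^m\|^2=(2/m)^{d/2}\sum_{\substack{l_1,\dots,l_d\ge1\\ l_1+\dots+l_d\le m}}\ \prod_{i=1}^d\Prob(S_{l_i}=S'_{l_i})
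\]
converges to $\|\varrho_d\|^2$, and comparison with a Dirichlet integral bounds it by $C^d/\sqrt{d!}$. Thus $\varrho^m_d\to\varrho_d$ in $L^2$, and the tails of the series are uniformly small.

Up to an arbitrarily small $L^2$ error, we may therefore keep finitely many $d$ and replace both $\varrho_d^m$ and $\varrho_d$ by one linear combination of indicators of products $R_1\times\dots\times R_d$. Here the $R_i$ are compact rectangles whose time intervals are positive, disjoint and increasing. For large $m$ the order of the $k_i$ and of the $j_i$ is then automatic, so
\[I_d^m(\one_{R_1\times\dots\times R_d})=\prod_iI_1^m(\one_{R_i}).\]
The same identity holds for $I_d$.

It remains to treat $d=1$. Let $f$ be a linear combination of indicators of such rectangles, and write $I_1^m(f)=y^TF\eps$. The entries of $F$ are $O(m^{-3/4})$, each row and column has $O(\sqrt m)$ non-zero entries, and $\|F\|_{\HS}\to\|f\|$. So $\|F\|$ and $\max_k|(F\eps)_k|$ are $O(m^{-1/4})$. The variable $\|F\eps\|^2$ has mean $\|F\|_{\HS}^2$ and variance at most $2\|F\|^2\|F\|_{\HS}^2\to0$. By Lindeberg's theorem, the conditional law of $I_1^m(f)$ given $\eps$ converges in probability to the law of $I_1(f)$.

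The Cram\'er--Wold device extends this convergence to finite families, and hence to the polynomials above. Their second moments are bounded, so their conditional first absolute moments converge in probability too. Since $2\Delta_m=\E[\,|L_m-1|\mid\eps\,]$, the theorem follows.
\end{proof}

\section{The infinite case}

\begin{Definition}
A source is \emph{normalisable} if $\nu$ has a square-integrable density with respect to $U$, that is, if $\sup_m\|L_m\|<\infty$. It is \emph{singular} if $\nu$ and $U$ are mutually singular.
\end{Definition}

These notions decide what happens to individual sequences. Fix an oracle which computes $(p_i)$, and let \emph{random} mean Martin-L\"of random relative to it. For a computable source no oracle is needed.

\begin{Proposition}\label{prop:ML}
Let $\mathbf x$ be random for the law of the source. Then its normalisation $VN(\mathbf x)$ is infinite. If the source is normalisable, $VN(\mathbf x)$ is random for $U$. If the source is singular, it is not.
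\end{Proposition}
\begin{proof}
The sequences with no accepted pair after a given index form an effectively null set, so $VN(\mathbf x)$ is infinite. The measure $\nu$ is computable from the oracle, and a test for $\nu$ pulls back to a test for the source. So $VN(\mathbf x)$ is random for $\nu$. This is the usual conservation of randomness~\cite{AC,Rute}.

For a normalisable source, $\nu(E)\le U(E)^{1/2}\sup_m\|L_m\|$ for every Borel set $E$. Thus every test for $U$ becomes a test for $\nu$ after re-indexing. For a singular source we can search for clopen sets $E_i$ with $U(E_i)<2^{-i}$ and $\nu(E_i)>1-2^{-i}$. A sequence random for $\nu$ lies in all but finitely many $E_i$. A sequence random for $U$ lies in only finitely many.
\end{proof}

The evidence from different windows accumulates.

\begin{Lemma}\label{lem:singular}
If $\sum_qD(2^q)^2=\infty$, then the source is singular.
\end{Lemma}
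\begin{proof}
Write $D_q=D(2^q)$. Choose an indicator $\psi_q$, depending on the window for $n=2^q$, with $\E_\nu\psi_q-\E_U\psi_q=D_q$. The windows are disjoint, so the $\psi_q$ are independent under $U$. We claim that
\begin{equation}\label{eq:cov}
|\mathrm{Cov}_\nu(\psi_q,\psi_{q'})|\le C2^{-(q'-q)/4}\qquad(q\le q').
\end{equation}
Let $i=2^{\lfloor(q+q')/2\rfloor}$ and $j=\lfloor t_{2^{q'}}\rfloor$. We may assume that $q'-q$ is large, so that $j\ge2i$ and $\Prob(N_i<2^{q+1})\le C/i$. Outside this event, $\psi_q$ is determined by the first $i$ pairs.

Since $N_j\le j$, the variable $\psi_{q'}$ is a function of $N_j$ and of the pairs after the $j$th. The law of $N_j-N_i$ is unimodal with atoms at most $Cj^{-1/2}$, so it is within $Cj^{-1/2}$ of its translate by $1$. The conditional mean of $\psi_{q'}$ given the first $i$ pairs is therefore a $Cj^{-1/2}$-Lipschitz function of $N_i$. The covariance is at most $C/i+C\sqrt{i/j}$ in absolute value, which proves \eqref{eq:cov}.

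Let $V_k=\sum_{q\le k}D_q^2$ and $T_k=\sum_{q\le k}D_q(\psi_q-\E_U\psi_q)$. The mean of $T_k$ is $0$ under $U$ and $V_k$ under $\nu$. Its variance is at most $CV_k$ under both. Hence the probability of $\{T_k>V_k/2\}$ tends to $0$ under $U$ and to $1$ under $\nu$.
\end{proof}

\begin{Theorem}\label{thm:infinite}
Let $(\delta_j)$ be a speed, and consider the sources which have this speed.
\begin{enumerate}
\item[(a)] If $\sum\delta_j^2<\infty$, all of them are normalisable. Otherwise, those with all $\gamma_j\ge0$ are singular.
\item[(b)] If $\sum\delta_j^2j^{-1/2}<\infty$, the random orientation of each of them is almost surely normalisable. Otherwise it is almost surely singular.
\item[(c)] If $\sum\delta_j^4j^{-1/4}<\infty$, at least one of them is normalisable. Otherwise all of them are singular.
\end{enumerate}
\end{Theorem}
\begin{proof}
By Cauchy condensation, each series converges exactly when $\sum_qb_q^2$ does, where $b_q$ is respectively
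\[
2^{q/2}\delta_{2^q},\qquad 2^{q/4}\delta_{2^q},\qquad 2^{3q/8}\delta_{2^q}^2 .
\]

Suppose first that the series diverges, and put $w_q=\min(1,b_q)^2$, so that $\sum w_q=\infty$. In (a) and (c), Propositions~\ref{prop:linear} and~\ref{prop:lower} give $D(2^q)\ge c\sqrt{w_q}-C2^{-q/16}$, and Lemma~\ref{lem:singular} applies.

In (b) the same bound, with constants depending on $\tau$, holds on events $E_q$ of probability at least $1-\tau$. For finite $H$, the event $F=\{\sum w_q\one_{E_q}\le H\}$ satisfies $\sum w_q\Prob(E_q\cap F)\le H$. Since $\Prob(E_q\cap F)\ge\Prob(F)-\tau$, this forces $\Prob(F)\le\tau$. Letting $H\to\infty$, we see that the source is singular with probability at least $1-\tau$, for every $\tau>0$.

Now suppose that the series converges. Parts (a) and (b) follow from Proposition~\ref{prop:upper} and monotone convergence. In (b) we use that $\sum_{u\ge1}\delta_{k_0+u}^2u^{-1/2}\to0$ as $k_0\to\infty$, by dominated convergence.

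For (c) use \eqref{eq:balanced} with
\[
J_q=(2^q,2^{q+1}],\qquad \ell_q=2^{\lceil q/4\rceil},\qquad \alpha_q=\delta_{2^{q+1}}\qquad(q\ge q_0).
\]
Then
\[
B\le C\sum_{q\ge q_0}\bigl(b_q2^{-q/8}+b_q^2\bigr)+C\sum_{q_0\le q\le q'}b_qb_{q'}2^{-(q'-q)/8}.
\]
Since $(b_q)$ is square-summable, $B\le B_0$ for large $q_0$. By Proposition~\ref{prop:hide}, the source is almost surely normalisable. It always has $|\gamma_j|\le\delta_j$. By Hoeffding's inequality and the Borel--Cantelli lemma, almost surely $|\bar\eps_j|\le1/2$ for all large $j$, and then $|\gamma_j|\ge c\delta_j$ for those $j$. So it has speed $(\delta_j)$.
\end{proof}

\begin{Corollary}
Let $\theta\ge0$. If $\theta>3/16$, there is a source with $|\gamma_j|\asymp j^{-\theta}$ as $j\to\infty$ whose random sequences are all normalised to sequences random for $U$. If $\theta\le3/16$, then no random sequence of any such source is normalised to a sequence random for $U$. In both statements randomness is relative to the biases.
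\end{Corollary}
\begin{proof}
For $\theta>3/16$ use the source just constructed, with $\delta_j=j^{-\theta}/4$. For $\theta\le3/16$ use Proposition~\ref{prop:lower} and Lemma~\ref{lem:singular} with $\delta_j$ a suitable multiple of $j^{-\theta}$; their proofs do not use the bound $\delta_j\le1/4$. Then apply Proposition~\ref{prop:ML}.
\end{proof}

\section{Conclusions}

The pairs dropped by von Neumann normalisation are usually counted as waste. For a drifting source they also do useful work, since they hide where the surviving bits came from. A designer who knows only an upper bound $\delta$ on the drift must stop after about $\delta^{-2}$ bits. If the directions of the drift are independent and symmetric, about $\delta^{-4}$ bits are safe, even against an observer who knows every $p_i$. However the drift is arranged, a source of speed $\delta$ is exposed after about $\delta^{-16/3}$ bits. The gains require that the times of acceptance stay secret: given these times the output is a product measure, and Kakutani's criterion applies again.

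Our lower bound assumes that the maximum of the drift is comparable to its root mean square, and our best sources come from a probabilistic construction. This leaves two questions.

\begin{OpenQ}
Does every normalisable source, however irregular its drift, satisfy $\sum_{j\le n}\gamma_j^2=o(n^{5/8})$? Is there, for each $\theta>3/16$, an explicit normalisable source with $|\gamma_j|\asymp j^{-\theta}$?
\end{OpenQ}

\begin{thebibliography}{99}

\bibitem{AC} A.~A. Abbott and C.~S. Calude. Von Neumann normalisation of a quantum random number generator. {\em Computability}, 1:59--83, 2012. arXiv:1101.4711.

\bibitem{AKQ} T.~Alberts, K.~Khanin and J.~Quastel. The intermediate disorder regime for directed polymers in dimension $1+1$. {\em Ann. Probab.}, 42:1212--1256, 2014.

\bibitem{Garsia} A.~M. Garsia. {\em Martingale Inequalities: Seminar Notes on Recent Progress}. Benjamin, 1973.

\bibitem{HK} M.~Harris and M.~Keane. Random coin tossing. {\em Probab. Theory Related Fields}, 109:27--37, 1997.

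\bibitem{HPPZ} N.~Holden, R.~Pemantle, Y.~Peres and A.~Zhai. Subpolynomial trace reconstruction for random strings and arbitrary deletion probability. arXiv:1801.04783.

\bibitem{JP} R.~Jeong and F.~Pernice. The random subsequence model and uniform codes for the deletion channel. arXiv:2604.07234.

\bibitem{Kak} S.~Kakutani. On equivalence of infinite product measures. {\em Ann. of Math.}, 49:214--224, 1948.

\bibitem{KL} S.~W.~P. Kim and A.~Lamacraft. The planted directed polymer: inferring a random walk from noisy images. arXiv:2404.07263.

\bibitem{KS} Z.~Kosloff and T.~Soo. Some factors of nonsingular Bernoulli shifts. arXiv:2010.04636.

\bibitem{LPP} D.~A. Levin, R.~Pemantle and Y.~Peres. A phase transition in random coin tossing. {\em Ann. Probab.}, 29:1637--1669, 2001.

\bibitem{Rute} J.~Rute. When does randomness come from randomness? arXiv:1508.05082.

\bibitem{vN} J.~von Neumann. Various techniques used in connection with random digits. {\em National Bureau of Standards Applied Math. Series}, 12:36--38, 1951.

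\bibitem{Vovk} V.~G. Vovk. On a randomness criterion. {\em Soviet Math. Dokl.}, 35:656--660, 1987.

\end{thebibliography}

\end{document}
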